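# Networked Multi-Agent Reinforcement Learning in Continuous Spaces: One Geometrically Ergodic Policy Suffices

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In a control system, most feedback laws may be destabilizing, and the stabilizing ones may be unknown. We study collaborative multi-agent reinforcement learning (MARL) over a time-varying network, with continuous spaces and a single trajectory. Zhang, Yang and Başar assumed that every policy is geometrically ergodic, and proved convergence to equilibria that depend on the critic's features. We assume geometric ergodicity of only one unknown policy. For stochastic policy classes that include Gaussian ones, we give a fully decentralized algorithm whose average reward almost surely reaches the global supremum over all policies in the class that have an invariant distribution. With $m$ parameters, its regret against each geometrically ergodic policy is at most $\sqrt T(\log T)^{m/4+1+o(1)}$, and we prove a lower bound of order $\sqrt T(\log T)^{m/4}$. We also determine how far the assumption can be relaxed. If the return times of one policy have tails $\exp(-\lambda u/\log^\beta u)$, its reward can be attained when $\beta<2/m$, and in general cannot when $\beta>2/m$.**

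## I. Introduction

Power networks, robot teams and vehicle fleets are run by several decision-makers who share one environment. In collaborative MARL, each receives a private reward, and the team maximizes the long-run reward averaged over its members. An algorithm is *fully decentralized* if it has no coordinator and messages pass only between neighbors in a communication graph.

For continuous spaces, Zhang, Yang and Başar [1] gave such an algorithm, extending [2]. Their main theorem states that the policy parameters converge to equilibria of an ODE driven by a linear critic. It gives no rate, and these equilibria need not be stationary points of the true objective. Later decentralized analyses give finite-time bounds on the gradient norm, up to a critic approximation error [3]–[5]. Even exact stationarity is a weak guarantee, since product policies have suboptimal local maxima in one-state problems [5]. The global guarantee in [5] concerns an entropy-regularized objective, and the single-agent guarantee in [6] holds up to approximation errors.

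A second difficulty is that these analyses assume ergodicity of every policy, which fails even for a noisy integrator. Without that assumption, exploration can drive the state far away. The agents must then bring it back with no reset and no known stabilizing policy.

Our contribution has three parts. First, we show that one unknown geometrically ergodic policy is enough to attain the globally optimal average reward, with no approximation error. Second, we determine the minimax regret up to a factor $(\log T)^{1+o(1)}$. Third, we find a sharp threshold for the ergodicity that this one policy must have.

The closest earlier work is by Azar, Lazaric and Brunskill [7]. They obtain $\widetilde O(\sqrt T)$ regret against a finite policy set, assuming only that the best policy is unichain with bounded bias span. A bounded span caps the cost of recovering from any state. Here that cost is unbounded and the policies form a continuum. For a continuum of deterministic policies, Kar and Singh [8] obtain $\widetilde O(T^{1-1/(d_z+2)})$ regret, where $d_z$ is a zooming dimension. They require Lipschitz dynamics and uniform ergodicity of all policies. Li et al. [9] allow destabilizing controllers in a different, adversarial model, and obtain $\widetilde O(T^{2/3})$ regret for a finite pool using a stability certificate. To our knowledge, our results are new even for one agent.

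## II. Preliminaries

We first describe the model, and then show that geometric ergodicity passes from a policy to its neighbors.

### A. The Networked Model

There are $N$ agents, a Borel state space $\mathcal S\subseteq\mathbb R^d$, and a fixed initial state $s_0$. At time $t$, all agents observe $s_t$. Agent $i$ draws $a_t^i$ from a positive density $\pi^i_{\theta_t^i}(\cdot\mid s_t)$, independently of the others. The next state and the rewards $r^i_{t+1}\in[0,1]$ are drawn from an unknown kernel that depends only on $(s_t,a_t)$. Messages travel along an undirected graph $\mathcal G_t$, which may depend on the past. Let $\mathcal F_t$ be the entire history up to the choice of $\theta_t$.

The parameter $\theta^i$ lies in a compact set $\Theta^i$, scaled to lie in $[0,1]^{m_i}$. Put $\Theta=\prod_i\Theta^i$, $m=\sum_i m_i$ and $\pi_\theta=\prod_i\pi^i_{\theta^i}$. The agents know $N$ and $\Theta$. They do not observe one another's rewards, actions or densities.

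**Assumption 1.** *There is $G<\infty$ such that, for all $i$, $s$ and $x,y\in\Theta^i$,*
$$\int\frac{\pi^i_x(a\mid s)^2}{\pi^i_y(a\mid s)}\,da\le e^{G^2|x-y|^2}.$$

This condition concerns only the policy class. It holds for Gaussian policies with fixed covariance and a mean that is Lipschitz in the parameter, uniformly in $s$, such as those simulated in [1]. It also holds whenever the log-density is uniformly Lipschitz in the parameter.

Write $\mathbb P^s_\theta$ for the law of the process started at $s$ with constant parameter $\theta$, and $p_\theta^u$ for its $u$-step kernel. Let $\|\cdot\|$ denote total variation distance. For integers $R\ge1$, put $B_R=\{s\in\mathcal S:|s|\le R\}$.

**Definition 1.** *For $\beta\ge0$, a parameter $\theta$ is $\beta$-ergodic if:*

*(i) $p^u_\theta(\cdot\mid s)$ converges in total variation to a distribution $\rho_\theta$, uniformly on bounded sets;*

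*(ii) for the least $R_0$ with $\rho_\theta(B_{R_0})>0$, the time $\sigma=\min\{t\ge1:s_t\in B_{R_0}\}$ satisfies*
$$\mathbb P_\theta^s(\sigma>u)\le M(s)\exp\big(-\lambda u/\log^\beta(u+2)\big),$$
*where $\lambda>0$ and $M\ge1$ is bounded on bounded sets.*

*When $\beta=0$, we call $\theta$ geometrically ergodic.*

The case $\beta=0$ follows from the usual conditions [10]
$$p_\theta V\le\alpha_0V+C,\qquad\|p^u_\theta(\cdot\mid s)-\rho_\theta\|\le CV(s)\alpha_0^u,\tag{1}$$
where $\alpha_0<1$ and $V\ge1$ is bounded on bounded sets; see Appendix B. In particular, it follows from uniform ergodicity. This local boundedness and Assumption 1 are regularity conditions that [1] does not state.

Let $\bar r_t=N^{-1}\sum_ir^i_t$. If some parameter is $\beta$-ergodic, then every $\theta$ has at most one invariant distribution $\rho_\theta$ (Lemma 2). The objective of [1] and its optimal value are
$$J(\theta)=\int\rho_\theta(ds)\,\mathbb E^s_\theta\bar r_1,\qquad J^*=\sup\{J(\theta):\rho_\theta\text{ exists}\}.$$

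### B. Ergodicity of Neighboring Policies

**Theorem 1.** *Under Assumption 1, let $\theta^\circ$ be geometrically ergodic, with return time $\sigma$. There are a neighborhood $U$ of $\theta^\circ$ in $\Theta$, constants $C$ and $\alpha\in(0,1)$, and a function $W\ge1$ bounded on bounded sets, such that for all $\theta\in U$,*
$$\mathbb E_\theta^sW(s_u)\le W(s)+C,\qquad\|p^u_\theta(\cdot\mid s)-\rho_\theta\|+\mathbb P^s_\theta(\sigma>u)\le CW(s)\alpha^u.\tag{2}$$
*Moreover, if $\theta,\theta'\in U$ and $u|\theta-\theta'|^2\le1$, then*
$$|J(\theta)-J(\theta')|\le C\big(\alpha^u+\sqrt u\,|\theta-\theta'|\big).\tag{3}$$

All proofs are in the Appendix. Perturbation results of this kind are classical when the kernels share a Lyapunov function or are close in a weighted norm [11]. Here the randomness of the policy supplies the shared function.

## III. Supervised Actor-Critic for Networked Agents

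The algorithm has three steps. The critic evaluates parameters, the actor proposes one, and a supervisor overrides the proposal when the state stays away too long. Each agent runs all three locally.

Time is divided into epochs $k=1,2,\dots$. In epoch $k$, put
$$h=\log^2(k+2),\qquad L=\lceil kh\rceil,\qquad n=2^k,\qquad K=\lceil h\sqrt k\rceil^m.$$
A *block* has $L$ steps, a *run* has $2n$ blocks, and the epoch has $nK$ runs. Its length is therefore $T_k=2n^2KL$.

Split $[0,1]^m$ into $K$ congruent closed cubes. Their nonempty intersections with $\Theta$ are the *cells*. Each cell $c$ satisfies
$$L\,\operatorname{diam}(c)^2\le2m/h\longrightarrow0.\tag{4}$$
Fix $n^{-2}$-dense grids $\mathcal D_c\subseteq c$, listed with repetitions so that they have a common size $O(n^{2m})$. Each run has one cell $c$ and one *proposal* $\bar\theta\in\mathcal D_c$. The critic and actor start afresh in every epoch.

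**Critic step.** After a run, agent $i$ forms a vector containing its average reward over the run. For each of the last $n$ blocks, it appends its final reward in that block and the numbers
$$\log w^i(\theta)=\sum_{t\text{ in the block}}\log\frac{\pi^i_{\theta^i}(a^i_t\mid s_t)}{\pi^i_{\bar\theta^i}(a^i_t\mid s_t)},\qquad\theta\in\mathcal D_c.$$
During the first half of the next run, the agents average these vectors by
$$x^i\leftarrow x^i+\frac1N\sum_{j\text{ adjacent to }i}(x^j-x^i).$$
During the second half, each repeatedly takes the entrywise minimum over itself and its neighbors. The earlier run is then *reported*.

The report estimates the run's mean team reward $y$ by a number $\hat y$. For each of the $n$ blocks, it also estimates the final team reward by $\hat r$, and $w(\theta)=\prod_iw^i(\theta)$ by $\hat w(\theta)$, the exponential of $N$ times the corresponding entry. If cell $c$ has $j\ge1$ reported runs, set
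$$\hat J_{c,j}(\theta)=\frac1{nj}\sum\min\big\{\hat w(\theta),\sqrt{nj/k}\big\}\,\hat r,\tag{5}$$
where the sum is over their $nj$ reported blocks. Truncated importance weights were used for episodic policy search in [12].

**Actor step.** A cell with $j$ reported runs has index
$$I_c=\frac{\hat y_1+\dots+\hat y_j+h\sqrt k}{j},\tag{6}$$
with $I_c=\infty$ if $j=0$. Before each run, select the cell of largest index and propose its grid point that maximizes (5). Ties, and the choice of point when $j=0$, are resolved in a fixed order. As in [7], the index needs to be optimistic only for the comparator, and a slowly growing factor replaces unknown constants.

**Supervisor step.** We use a van der Corput sequence $x_j\in[0,1]^m$. Write $j$ in base $2^m$, and let its $l$-th least significant digit supply the $l$-th binary digits of the coordinates of $x_j$. Any $2^{lm}$ consecutive points then meet every dyadic cube of side $2^{-l}$. Let $\vartheta_j$ be a nearest point of $\Theta$ to $x_j$. Then
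$$\min_{l\le j\le2l}|\vartheta_j-\theta|\le Cl^{-1/m}\qquad\text{for all }\theta\in\Theta,\ l\ge1.\tag{7}$$

The supervisor keeps a radius $R$, initially $1$. Time $t$ is a *visit* if $s_t\in B_R$ or $t=0$. An *excursion* lasts from one visit to the next. Let $\tau\le t$ be the latest visit, and let $e$ be the index of the block containing $t$ minus that of the block containing $\tau$.

- If $e<4$, the agents use the proposal.
- If $(j!)^2\le e<((j+1)!)^2$ with $j\ge2$, the excursion is in *stage* $j$, and they use $\vartheta_j$.
- When a stage $j>2k$ begins, where $k$ is the epoch containing $\tau$, the radius increases by one.

This step uses only the states and the clock, so it needs no messages. Stabilization by searching a dense set of controllers goes back to Mårtensson [13].

We call the whole procedure Algorithm 1. It uses none of the constants in our assumptions. Unlike the gradient method of [1], it searches a grid. Its computation and message sizes are polynomial in $T$, with degree growing linearly in $m$.

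## IV. Convergence Results

We need one condition on the network.

**Assumption 2.** *For some $\gamma\in(0,1/2)$, almost surely, the union of the graphs over $[t,t+t^\gamma]$ is connected for all large $t$.*

This follows from Assumption 4 of [1] if the weight matrices there are independent and the spectral norms are at most some $\varrho<1$. Indeed, a row-stochastic matrix with no positive entry across a given cut fixes the indicator vector of one side. This event therefore has probability at most $\varrho$, and the Borel–Cantelli lemma applies.

We first show that the supervisor keeps the state recurrent. *Eventually* means almost surely in all but finitely many epochs.

**Theorem 2.** *Under Assumption 1, suppose that some parameter is $\beta$-ergodic with $\beta<2/m$. Whatever the proposals, the radius is eventually a constant $R\ge R_0$. Eventually, any $\kappa_kL$ consecutive steps of epoch $k$ contain a visit, where $\kappa_k=o(2^k)$ is deterministic. If $\beta=0$, then $\kappa_k$ is a constant $\kappa$.*

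For the main result, put
$$\varphi(T)=\sqrt T\,(\log T)^{m/4+1}(\log\log T)^{m+3}.$$

**Theorem 3.** *Under Assumptions 1 and 2, suppose that at least one parameter is geometrically ergodic. Algorithm 1 has the following properties.*

*(a) Almost surely,*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\bar r_t\ge J^*.$$

*(b) For every geometrically ergodic $\theta^\circ$ and $\delta>0$, there is $C_\delta$ such that, with probability at least $1-\delta$,*
$$TJ(\theta^\circ)-\sum_{t=1}^T\bar r_t\le C_\delta\,\varphi(T)\qquad\text{for all }T\ge3.$$

*(c) Suppose that every parameter is geometrically ergodic. Let $\hat\theta_k$ be the last proposal in the most frequently selected cell of epoch $k$, and let $T$ be the end of that epoch. Almost surely, $J^*-J(\hat\theta_k)=O(\varphi(T)/T)$, and $\hat\theta_k$ converges to the set of global maximizers of $J$.*

In part (a), the geometrically ergodic policy may itself earn little, and the policies that approach $J^*$ need no mixing rate. Part (c) is the direct counterpart of [1, Theorem 3]. It replaces feature-dependent equilibria by global maximizers and adds a rate. The sequence that converges is $\hat\theta_k$, while the played parameters continue to explore.

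The constant $C_\delta$ can be very large, but it depends only on $\delta$ and the following *data*:

- $N$, $\Theta$, $G$ and a bound on $|s_0|$;
- $\gamma$ and the tail of the last exceptional time in Assumption 2;
- for $\theta^\circ$, the numbers $\lambda$, $R_0$ and $\rho_{\theta^\circ}(B_{R_0})$, and the bounds over balls in Definition 1.

The next two theorems show that little more is possible. In the negative results, $m$ agents use the policies $a^i\sim\mathcal N(\theta^i,1)$ with $\theta^i\in[0,1]$. The learner may be centralized and may choose arbitrary actions.

**Theorem 4.** *(a) Under Assumptions 1 and 2, if $\theta^\circ$ is $\beta$-ergodic with $\beta<2/m$, then Algorithm 1 satisfies $\liminf_TT^{-1}\sum_{t\le T}\bar r_t\ge J(\theta^\circ)$ almost surely.*

*(b) Let $\beta>2/m$ and $\varepsilon>0$. For every learner, there is an environment with a $\beta$-ergodic $\theta^\circ$ and $J(\theta^\circ)=1$ in which, with probability at least $1-\varepsilon$, all the learner's rewards are zero.*

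In particular, geometric ergodicity cannot be replaced by any stretched-exponential rate.

**Theorem 5.** *There is $c_m>0$ such that the following holds for all large $T$. For every learner, there is an environment with $\mathcal S\subseteq[0,1]$ and $\|p_\theta^u(\cdot\mid s)-\rho_\theta\|\le2^{-u}$ for all $\theta,s,u$, in which, with probability at least $1/2$,*
$$TJ^*-\sum_{t=1}^T\bar r_t\ge c_m\sqrt T(\log T)^{m/4}.$$

On a complete graph, these environments all have the same data. Thus Theorem 3(b) is minimax optimal up to $(\log T)^{1+o(1)}$.

## V. An Illustrative Example

Consider an integrator variant of the system simulated in [1]:
$$s_{t+1}=|s_t|+b_0+b^\top a_t+\xi_{t+1},\qquad a^i_t\sim\mathcal N(\theta^i,1),\quad\xi_t\sim\mathcal N(0,1).$$
The coefficients $b_0,b$ are unknown, and the rewards are arbitrary functions with values in $[0,1]$. Put $\mu=b_0+b^\top\theta$ and $v=1+|b|^2$.

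If $\mu>0$, the state dominates a random walk with positive drift, so no invariant distribution exists. If $\mu<0$, then $V(s)=e^{-\mu|s|/v}$ satisfies
$$p_\theta V\le e^{-\mu^2/(2v)}V+C.$$
The transition density is positive and continuous, so (1) holds by [10, Theorem 15.0.1].

When $\mu$ takes both signs on $\Theta$, the ergodicity assumptions of [1]–[6] and [8] fail. Theorem 3(a) and (b) apply however small the stabilizing region is.

## VI. Conclusions

Networked agents can attain the globally optimal average reward of a stochastic policy class as soon as one of its members is geometrically ergodic. Both this condition and the resulting regret are close to the best possible. The boundary case $\beta=2/m$, the remaining logarithmic factor, and unbounded rewards remain open.

## Appendix: Proofs

Constants $C$ may change from line to line. In the proofs of Theorems 2 and 3(b), all probability bounds depend only on the data. Hence the final radius and the last exceptional epoch have tail bounds depending only on the data. We write $\rho^\circ=\rho_{\theta^\circ}$.

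### A. Change of Measure

**Lemma 1.** *Let $\tau$ be a stopping time and let $\theta$ be $\mathcal F_\tau$-measurable. Over the $u$ steps starting at $\tau$, put*
$$w=\prod_t\frac{\pi_\theta(a_t\mid s_t)}{\pi_{\theta_t}(a_t\mid s_t)},\qquad\Delta=G^2\sum_t|\theta_t-\theta|^2.$$
*Given $\mathcal F_\tau$, weighting by $w$ turns the law of these transitions into $\mathbb P_\theta^{s_\tau}$. Both $w^2e^{-\Delta}$ and $w^{-1}e^{-\Delta}$ have conditional mean at most one. For any event $E$ determined by these transitions,*
$$\mathbb P(E,\ \Delta\le D\mid\mathcal F_\tau)^2\le e^D\,\mathbb P^{s_\tau}_\theta(E).\tag{8}$$
*If $\Delta\le D$ surely, then also*
$$\mathbb P^{s_\tau}_\theta(E)^2\le e^D\,\mathbb P(E\mid\mathcal F_\tau),\qquad|\mathbb P^{s_\tau}_\theta(E)-\mathbb P(E\mid\mathcal F_\tau)|\le\sqrt{e^D-1}.\tag{9}$$

*Proof.* The claims about $w$ follow by conditioning one step at a time and using Assumption 1. For (8), apply Cauchy–Schwarz to $w^{1/2}w^{-1/2}$ on the event. For (9), apply it to $w\mathbf 1_E$ and $(w-1)\mathbf 1_E$. ∎

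**Lemma 2.** *Let $\theta^\circ$ be $\beta$-ergodic. Every $\theta$ has at most one invariant distribution, and $\rho^\circ\ll\rho_\theta$ when it exists. If a ball $B$ has $\rho^\circ(B)=0$, the number of times the state lies in $B$ has a geometric tail, however the parameters are chosen.*

*Proof.* Let $\rho$ be invariant for $\theta$ and let $\rho(A)=0$. For $\rho$-almost every $s$, we have $p^u_\theta(A\mid s)=0$ for all $u$. By Lemma 1 the same holds for $\theta^\circ$, so $\rho^\circ(A)=0$. Two distinct invariant distributions would yield two mutually singular ones, by the Jordan decomposition of their difference. They cannot both dominate $\rho^\circ$.

The set $Z=\{s:p^u_{\theta^\circ}(B\mid s)=0\text{ for all }u\ge0\}$ has $\rho^\circ(Z)=1$. By (8), after entering $Z$ the process almost surely never enters $B$. Choose $u$ with $p^u_{\theta^\circ}(Z\mid s)\ge1/2$ on $B$. By (9), from $B$ the process is in $Z$ after $u$ steps with conditional probability at least $e^{-uG^2m}/4$. ∎

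### B. Proof of Theorem 1

Let $B=B_{R_0}$ and $V(s)=\mathbb E^s_{\theta^\circ}e^{\lambda\sigma/2}\le CM(s)$. Conditioning on the first step gives
$$p_{\theta^\circ}V\le e^{-\lambda/2}V+\sup_BV.$$
Convergence to $\rho^\circ$ is uniform on sublevel sets of $V$, since $\sigma$ has uniform tails there and convergence is uniform from $B$. We use only these two properties of $V$. Both also follow from (1), which justifies the remark after Definition 1.

Put $W=\sqrt V$. Cauchy–Schwarz gives
$$p_\theta W\le e^{G^2|\theta-\theta^\circ|^2/2}\sqrt{p_{\theta^\circ}V}.$$
On a small neighborhood $U$, it follows that $p^u_\theta W\le\alpha_1^uW+c_0$ for some $\alpha_1<1$ and $c_0\ge1$.

Let $\varepsilon=\rho^\circ(B)/2$. Choose $u_0$ large, and then shrink $U$ using (9), so that $\alpha_1^{u_0}\le1/4$ and
$$\|p^{u_0}_\theta(\cdot\mid s)-\rho^\circ\|\le\varepsilon/2\qquad\text{if }W(s)\le8c_0,\ \theta\in U.$$

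We follow the weighted-norm proof of Harris' theorem [14]. Consider two sub-Markov kernels $Q$, each with a function $f$:

- $p^{u_0}_\theta$ killed on $B$, with $f=W$;
- a maximal coupling of two copies of $p^{u_0}_\theta$, killed on the diagonal, with $f(s,s')=W(s)+W(s')$.

In both cases $Qf\le f/4+2c_0$, and $Q1\le1-\varepsilon$ on $\{f\le8c_0\}$. Put $g=f+4c_0/\varepsilon$. On that set, $Qg\le f/4+(1-\varepsilon/2)4c_0/\varepsilon$. Off it,
$$Qg\le f/2+4c_0/\varepsilon\le\frac{1+\varepsilon}{1+2\varepsilon}\,g.$$
Hence $Qg\le(1-\varepsilon/2)g$ everywhere, and $Q^j1\le Cf(1-\varepsilon/2)^j$.

The first kernel gives the return-time bound in (2). The second gives
$$\|p_\theta^u(\cdot\mid s)-p_\theta^u(\cdot\mid s')\|\le C(W(s)+W(s'))\alpha^u.$$
Integrating $s'$ against $p^{u'}_\theta(\cdot\mid s)$ shows that $p^u_\theta(\cdot\mid s)$ is Cauchy at the stated rate. Its limit does not depend on $s$. This proves (2).

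Finally, $\mathbb E^{s_0}_\theta\bar r_u$ is within $C\alpha^u$ of $J(\theta)$. Together with (9), this gives (3). ∎

### C. Proof of Theorem 2

Let $\theta^\circ$ be $\beta$-ergodic, and let $l_0$ be a sufficiently large constant. Fix a time $\tau$ in epoch $k$ and an integer $l\ge l_0$. If $\beta>0$, require also $l\ge\log k$.

For $j\in[l,2l]$, let $u_j$ be the number of steps in stage $j$ of an excursion starting at $\tau$. Block lengths never decrease. Therefore $u_j\ge j^2(j!)^2L$, and at most $u_j/j^2$ steps separate $\tau$ from that stage.

The stage ends before epoch $k+Cl^2$, so $\log(u_j+2)\le C(l\log l+\log k)$. Thus
$$\frac{\lambda}{\log^\beta(u_j+2)}\ge\varepsilon:=\frac{\lambda}{(Cl\log l)^\beta}.$$
Because $\beta<2/m$, both $l^{-2/m}$ and $l^{-2}$ are $o(\varepsilon)$. By (7), we can fix $j\in[l,2l]$ with $G^2|\vartheta_j-\theta^\circ|^2\le\varepsilon/8$.

Let $t\le\tau$ be at most $2u_j/j^2$ steps before stage $j$. Compare the process with $\mathbb P^{s_t}_{\theta^\circ}$ from time $t$ to the end of the stage. If the excursion survives the stage, then
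$$\Delta\le2G^2mu_j/j^2+\varepsilon u_j/8\le\varepsilon u_j/4.$$
Under $\mathbb P^{s_t}_{\theta^\circ}$, the probability of avoiding $B_{R_0}$ throughout the stage is at most $(M(s_t)+Cu_j)e^{-\varepsilon u_j}$. This follows by decomposing over the last earlier time in $B_{R_0}$, if there is one.

For large $l_0$, we have $\varepsilon\ge u_j^{-1/2}$ and $\varepsilon u_j\ge4lL$. Let $E_{\tau,l}$ be the event that an excursion starts at $\tau$ and survives stage $j$, with radius at least $R_0$ during that stage. Then (8) gives
$$\mathbb P(E_{\tau,l}\mid\mathcal F_t)\le CM(s_t)e^{-lL}.\tag{10}$$

*The radius.* If $l\ge\max\{k,l_0\}$, then $\tau\le C5^k\le(j!)^2$, so we may take $t=0$. An unending excursion would raise the radius past $R_0$. Letting $l\to\infty$ in (10) therefore shows that every excursion ends.

By Lemma 2, only finitely many excursions start with radius below $R_0$. Any other excursion that raises the radius must survive stage $2k$. Taking $l=k$ in (10) and summing over $\tau$ shows that only finitely many do so. The radius thus settles at some $R\ge R_0$.

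*The gaps.* Fix this value $R$ and take $t=\tau$, so that $M(s_t)\le\sup_{B_R}M$. Choose $l=l_0$ if $\beta=0$, and $l=\max\{l_0,\lceil\log k\rceil\}$ otherwise. Since $\sum_kT_ke^{-L}<\infty$, eventually every excursion starting in epoch $k$ spans at most $\kappa_k=((2l+1)!)^2$ blocks. This number is constant if $\beta=0$ and is $o(2^k)$ otherwise. ∎

### D. The Critic and Actor Steps

**Lemma 3.** *Eventually, all agents obtain identical reports. Each entry differs from the true average by at most $n^{-5}$ times the range of its initial values.*

*Proof.* The averaging matrices are doubly stochastic, with positive diagonals and all positive entries at least $1/N$. By [15], the sum of squared deviations from the mean never increases. It shrinks by a factor $1-1/(2N^3)$ over each window with connected union.

Eventually, a half-run contains at least $n^{1/2-\gamma}$ disjoint such windows, which gives the accuracy. In the second half, each window passes the minimum to a new agent until all hold it. ∎

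From now on, fix the final radius $R$. In each epoch, we stop all the processes considered below as soon as the radius differs from $R$ or the agents disagree. This is a stopping time, and eventually it does not occur.

**Lemma 4.** *Let $U$ be as in Theorem 1, and put $J_c=\max_cJ$. Eventually, for every cell $c\subseteq U$ and every number $j\ge1$ of its reported runs,*
$$\max_{\theta\in\mathcal D_c}|\hat J_{c,j}(\theta)-J(\theta)|\le C\sqrt{\frac{k}{nj}}+\frac Cn,\tag{11}$$
$$\Big|\sum_{q\le j}\hat y_q-jJ_c\Big|\le C\sqrt k\,\Big(1+\frac jn\Big).\tag{12}$$

*Proof.* Call a block starting at $t$ *clean* if the previous block contains a visit and $W(s_t)\le\alpha^{-L/2}$. This property is $\mathcal F_t$-measurable. The supervisor does not intervene in a clean block or in its successor.

*Almost all blocks are clean.* By Theorem 2, a run of $c$ has its first visit $\tau$ within its first $\kappa$ blocks. For each later block, with starting time $t$, consider two events:

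- the proposal is used on $[\tau,t)$ and $W(s_t)>\alpha^{-L/2}$;
- the block is clean and contains no visit.

By (2), each has probability at most $C_R\alpha^{L/2}$, where $C_R$ also depends on $R$. Since $\sum_kT_k\alpha^{L/2}<\infty$, eventually neither occurs. By induction, every block of the run starting after $\tau$ is clean.

*Proof of (11).* Consider a clean block with final team reward $\bar r$, and let $\theta\in\mathcal D_c$. For large $k$, Lemma 1, (2) and (4) give
$$|\mathbb E[w(\theta)\bar r\mid\mathcal F_t]-J(\theta)|\le C\alpha^{L/2},\qquad\mathbb E[w(\theta)^2\mid\mathcal F_t]\le2.$$
Truncating $w$ at $v=\sqrt{nj/k}$ changes the mean by at most $2/v$.

Freedman's inequality [16] applies to a martingale with increments bounded by $v$ and total conditional variance at most $\Sigma$. It bounds the probability of a deviation $x$ by $2\exp(-x^2/(2\Sigma+2vx/3))$.

Apply it to the centered truncated terms from the first $nj$ clean blocks in second halves of runs of $c$, padding with zeros if necessary. Take $\Sigma=2nj$ and $x=C\sqrt{knj}$. For large $C$, the bound is summable over $\theta,c,j$ and $k$. Eventually all second-half blocks are clean, so (11) holds for exact reports.

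On a clean block, Lemma 1 also gives $\mathbb P(|\log w^i(\theta)|>n\mid\mathcal F_t)\le3e^{-n}$. Hence eventually all relevant entries have range at most $2n$. The map $z\mapsto\min\{e^{Nz},v\}$ is $Nv$-Lipschitz, so Lemma 3 bounds the consensus error in (5) by $C/n$.

*Proof of (12).* For each clean block that is not last in its run, take the mean reward of the next block minus $J(\bar\theta)$. This variable is bounded by one. By (2), its conditional mean at the start of the clean block is $O(\alpha^{L/2})$.

Apply Azuma's inequality separately to odd and even block positions, with a union bound over cells and numbers of terms. The sum over $j$ runs is eventually at most $C\sqrt{knj}$ in absolute value. At most $\kappa+2$ blocks per run are omitted. Dividing by $2n$, we obtain
$$\Big|\sum_{q\le j}\big(y_q-J(\bar\theta_q)\big)\Big|\le C\sqrt{kj/n}+Cj/n,$$
where $\bar\theta_q$ is the $q$-th proposal in $c$.

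At least $q-2$ runs of $c$ have been reported when $\bar\theta_q$ is chosen. By (3) with $u=L$, restricting to the grid loses at most $C/n$. Thus (11) gives
$$0\le J_c-J(\bar\theta_q)\le C\sqrt{\frac{k}{n(q-2)}}+\frac Cn\qquad(q\ge3).\tag{13}$$
Sum over $q$, and use Lemma 3 and $\sqrt{j/n}\le1+j/n$. ∎

The next lemma requires nothing of the remaining cells, which may consist of unstable policies.

**Lemma 5.** *Eventually the following holds. If some cell has index at least $v\le1$ at every selection in epoch $k$, then over every initial segment of that epoch,*
$$\sum_t(v-\bar r_{t+1})\le Ch\sqrt k\,KnL.$$

*Proof.* Suppose that a cell has $j$ completed runs in the segment. When the last was selected, $j'\ge j-2$ had been reported, and the cell's index was at least $v$. By (6), $\sum_{q\le j'}\hat y_q\ge j'v-h\sqrt k$, which also holds if $j'=0$.

Rewards are nonnegative, so Lemma 3 gives $\sum_{q\le j}y_q\ge jv-h\sqrt k-3$. Sum over the cells, allow for one incomplete run, and multiply by the run length $2nL$. ∎

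### E. Proofs of Theorems 3 and 4(a)

**Theorem 3(b).** For large $k$, a cell containing $\theta^\circ$ lies in $U$. Since $h\to\infty$, (12) shows that its index is eventually always at least $J(\theta^\circ)-C\sqrt k/n$. By Lemma 5, the regret over any initial segment of epoch $k$ is at most
$$Ch\sqrt k\,KnL+CT_k\sqrt k/n\le Ch\sqrt{kKLT_k}\le C\varphi(T_k).$$
The epoch lengths satisfy $4T_{k-1}\le T_k\le CT_{k-1}$, so these bounds sum to at most $C\varphi(T)$. With probability at least $1-\delta$, the exceptional epochs have total length bounded in terms of $\delta$ and the data. ∎

**Theorem 3(c).** Cover $\Theta$ by finitely many open neighborhoods from Theorem 1. For large $k$, each cell lies in one of them, so Lemma 4 applies to all cells. By (3), $J$ is continuous.

The most frequent cell $c$ is selected at least $n$ times. At its last selection, (12) gives
$$J^*-C\sqrt k/n\le I_c\le J_c+Ch\sqrt k/n.$$
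Together with (13), this yields $J^*-J(\hat\theta_k)\le Ch\sqrt k/n=O(\varphi(T)/T)$. Compactness and continuity give convergence to the set of maximizers. ∎

**Theorem 3(a).** Let $\theta^\circ$ be geometrically ergodic, and let $\theta^*$ have an invariant distribution. Fix an integer $A\ge1$. For a path of $AL$ steps, let $E(x)$ be the event that:

- for every $u\le AL$, the first $u$ team rewards sum to at least $uJ(\theta^*)-x$;
- every string of consecutive states outside $B_R$ has length less than $x$.

*A lower bound on the probability of $E(L)$.* By Lemma 2, $\rho_{\theta^*}$ is unique, so the stationary process is ergodic. The same lemma gives $\rho_{\theta^*}(B_R)>0$. Apply Birkhoff's theorem to the rewards and to the indicator of $B_R$. For $\rho_{\theta^*}$-almost every $s$, it gives $\mathbb P^s_{\theta^*}(E(L/2))\to1$ as $k\to\infty$.

Since $\rho^\circ\ll\rho_{\theta^*}$, the sets $H_k=\{s:\mathbb P^s_{\theta^*}(E(L/2))\ge1/2\}$ satisfy $\rho^\circ(H_k)\to1$. Choose $u_0$ such that $\|p^{u_0}_{\theta^\circ}(\cdot\mid s)-\rho^\circ\|\le1/4$ on $B_R$. For large $k$ and all $s\in B_R$, (9) gives
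$$p^{u_0}_{\theta^*}(H_k\mid s)\ge4\zeta,\qquad\zeta:=e^{-u_0G^2m}/16.$$
Once $L\ge2u_0$, the event $E(L/2)$ for the path starting at time $u_0$ implies $E(L)$. Hence $\mathbb P^s_{\theta^*}(E(L))\ge2\zeta$.

Let $c^*$ be a cell containing $\theta^*$. By (4) and (9), for large $k$,
$$\mathbb P^s_\theta(E(L))\ge\zeta\qquad\text{for all }s\in B_R,\ \theta\in c^*.\tag{14}$$
The constant $\zeta$ does not depend on $A$.

*The reward in a run of $c^*$.* Divide the run into attempts and waits. An attempt starts at a visit and ends as soon as a condition in $E(L)$ is violated. If it completes $AL$ steps without a violation, it ends in success. We then wait for a visit and start again, provided at least $AL$ steps remain.

The supervisor does not intervene during an attempt. By (14), each attempt succeeds with conditional probability at least $\zeta$. At most $2n/A$ successes fit in a run. Azuma's inequality therefore shows that there are fewer than $x=\lceil4n/(\zeta A)\rceil$ attempts, except with probability $e^{-\zeta^2x/2}$. This is summable over runs and epochs.

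Relative to $J(\theta^*)$ per step, an attempt loses at most $L+1$, a wait at most $\kappa L$, and the final remainder at most $AL$. Eventually every run of $c^*$ thus satisfies
$$J(\theta^*)-y\le\frac{\kappa L+x(\kappa+2)L+AL}{2nL}\le\frac{2(\kappa+2)}{\zeta A}+o(1).\tag{15}$$

Given $\varepsilon>0$, choose $A$ so that the index of $c^*$ is eventually always at least $J(\theta^*)-\varepsilon$. The errors in Lemma 5, summed through epoch $k$, are $o(T_{k-1})$. The lower limit of the average reward is therefore at least $J(\theta^*)-\varepsilon$. Apply this to countably many $R$ and $\varepsilon$, and to a sequence of parameters with values tending to $J^*$. ∎

**Theorem 4(a).** Repeat the preceding proof with $\theta^*=\theta^\circ$. The condition $\beta=0$ was used only to bound the waits. By Theorem 2, the first wait in a run is at most $\kappa_kL=o(nL)$.

After any visit at least $L$ steps before the run ends, the proposal is used for $L$ steps. By (4) and (8), the probability that they contain no further visit is at most
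$$C_R\exp\Big(-\frac{\lambda L}{2\log^\beta(L+2)}\Big).$$
Since $\beta<2$, this remains summable after multiplication by $T_k$. Eventually all later waits are at most $L$, so the last bound in (15) holds with $\kappa=1$. ∎

### F. Proofs of the Lower Bounds

**Theorem 4(b).** Put $\delta_j=\delta j^{-\beta/2}$. Since $\beta m/2>1$, we can choose $\delta>0$ with $\sum_j(2\delta_j)^m\le\varepsilon$.

The environment has levels $j=1,2,\dots$, all with reward zero, and an absorbing state with reward one. It starts at level $1$, and level $j$ lasts $2^j$ steps. If the mean action over that level is within $\delta_j$ of $\theta^\circ$ in every coordinate, the process is absorbed. Otherwise it enters level $j+1$. The state records the level, the time spent in it and the sum of its actions. The absorbing state is the origin of $\mathbb R^{m+2}$.

Start under $\theta^\circ$ anywhere in level $j$. For $u\ge2^{j+2}$, take the largest $l$ with $2^{l+1}\le u$. Then $l>j$ and $2^l>u/4$. Survival to time $u$ requires failing the whole of level $l$, which has probability at most
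$$2m\exp(-2^l\delta_l^2/2)\le2m\exp\big(-\lambda u/\log^\beta(u+2)\big)$$
for some $\lambda>0$. Smaller $u$ are covered by a factor $M(s)$ depending only on $j$. Hence $\theta^\circ$ is $\beta$-ergodic, and $J(\theta^\circ)=1$.

Now draw $\theta^\circ$ uniformly from $[0,1]^m$. Until absorption, the learner behaves as in an environment where every level is failed. Its mean actions in that environment are independent of $\theta^\circ$. The probability of ever being absorbed is therefore at most $\sum_j(2\delta_j)^m\le\varepsilon$. Some fixed $\theta^\circ$ satisfies the same bound. ∎

**Theorem 5.** We combine the averaging argument for bandit lower bounds [17] with the device of hiding a latent state behind many random labels, as in [18].

*The latent process.* Fix an integer $H$. The latent state is an age $z\in\{0,\dots,H\}$ and a vector $v\in\{0,\dots,z\}^m$, both initially zero. At each step it resets to zero with probability $1/2$, or with probability one if $z=H$. Otherwise $z$ increases by one and $v^i$ increases by $\mathbf 1\{a^i>0\}$.

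Consider the boxes $\{v:|v^i-H\mu_i|\le\sqrt H\text{ for all }i\}$, where each $\mu_i$ lies in $[1/2,5/6]$ and has the form $1/2+3l/\sqrt H$ for an integer $l$. They are disjoint, and there are $K_H=(\lfloor\sqrt H/9\rfloor+1)^m$ of them. In environment $c$, all agents receive a common Bernoulli reward, drawn independently of the reset. Its mean is $3/4$ if $z=H$ and $v$ lies in box $c$, and $1/2$ otherwise.

Put $\eta=2^{1-H}$ and $\chi=(3/4)^m$. The stationary probability of age $H$ is at least $\eta/4$. Some $\theta\in[0,1]^m$ makes $\mathbb P(a^i>0)=\mu_i$ for every $i$. Chebyshev's inequality then gives
$$J^*\ge1/2+\chi\eta/16.\tag{16}$$

*A learner that sees no states.* Given its past actions and rewards, the probability of age $H$ is always at most $\eta$. We prove this by induction on time. If it holds at earlier times, each earlier reward value had conditional probability at least $1/2-\eta/4$. By Bayes' rule, advancing from one age to the next multiplies the posterior mass by at most $1/(2-\eta)$. Finally, $(2-\eta)^{-H}\le\eta$, since $H2^{-H}\le1/2$.

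Let $N_c$ count the times $t<T$ at which the sign counts of the previous $H$ actions lie in box $c$. Then $\sum_cN_c\le T$. The conditional mean reward lies in $[1/2,1/2+\eta/4]$ at these times, and equals $1/2$ at all others.

Let $\mathbb P_0$ be the law of the observations when all rewards are fair coins. The chain rule gives $\mathrm{KL}(\mathbb P_0\Vert\mathbb P_c)\le\eta^2\mathbb E_0N_c/4$. By the Pinsker and Jensen inequalities,
$$\frac1{K_H}\sum_c\mathbb E_cN_c\le\frac T{K_H}+T\eta\sqrt{\frac T{8K_H}}.$$

Choose the least $H$ with $\eta\sqrt{T/K_H}\le\chi/32$. Then $H\asymp\log T$, and the last display is at most $\chi T/32$ for large $T$. For uniformly random $c$, Markov's inequality gives $N_c\le\chi T/8$ with probability at least $3/4$. By Chebyshev's inequality for martingales, the total reward is at most $T/2+\eta N_c/4+2\sqrt T$ with probability at least $15/16$.

By (16), with probability at least $11/16$ the regret is at least $\chi\eta T/32-2\sqrt T$. Minimality of $H$ gives $\eta T\ge(\chi/64)\sqrt{TK_{H-1}}$. The regret is therefore at least $c_m\sqrt T(\log T)^{m/4}$ for large $T$.

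*Revealing the states.* Attach to the latent state a fresh uniform label $\xi_t\in\{1,\dots,8T^2\}$. Let $s_t$ be the image of $(z_t,v_t,\xi_t)$ under a bijection onto a fixed finite subset of $[0,1]$. Each bijection defines a fully observed MDP. The resets give the mixing bound $2^{-u}$ for every policy.

Draw the bijection uniformly. With probability at least $15/16$, the first $T$ labels are distinct. Conditional on this event, each observed state is uniform among the unused points, regardless of the latent process. The states then supply only independent randomness, so the preceding bound applies. Since $(15/16)(11/16)>1/2$, some fixed box, bijection and initial label satisfy the theorem. ∎
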